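# Global Convergence and Sharp Sample Complexity for Bayesian Risk-Sensitive Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov decision processes (MDPs) with a convex loss of the occupancy measure and a coherent risk measure over the posterior of an unknown parameter. Wang, Lin and Zhou (2025) proved that policy gradient reaches a stationary point of this problem at rate $\mathcal O(T^{-1/2}+r^{-1/2})$, using $r$ new posterior draws in each of $T$ iterations. We strengthen their theorem in two ways.

First, under their assumptions and in fixed dimension, one batch of draws suffices for the whole run. This lowers the sample complexity from $\mathcal O(\epsilon^{-4})$ to $\widetilde{\mathcal O}(\epsilon^{-2})$, which is optimal up to a logarithm.

Second, for smooth losses and policy classes that are gradient dominated in each single environment, we replace stationarity by a global guarantee at a fixed posterior. For law-invariant risk measures with bounded densities, the optimality gap is $\mathcal O(T^{-1}+\sigma r^{-1/2}+\sigma^2)$ with $r$ draws in total. Here $\sigma^2$ is a risk-adjusted posterior variance, typically of order $1/N$ for $N$ observations. No algorithm can improve the order of the second term, and improving the order of the third is NP-hard.

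## 1 Introduction

The transition law of an MDP is usually estimated from limited data, and the goal is often more than an expected total cost. A robot that imitates an expert on a slippery floor, for example, must match a target distribution of states while knowing the slip probability only roughly. Wang, Lin and Zhou (2025), henceforth WLZ, model such problems by a convex loss of the occupancy measure, composed with a coherent risk measure over the posterior.

Their main result (Theorem 4 there) finds an $\epsilon$-stationary policy from $\mathcal O(\epsilon^{-4})$ posterior draws. They obtain global optimality only as the data size tends to infinity, and they argue that nonconvexity prevents it at a fixed posterior.

Other work confirms that exact optimization is hard. Lobo, Ghavamzadeh and Petrik (2020) show NP-hardness for mixtures of the mean and Conditional Value-at-Risk (CVaR). For static robust MDPs, Li (2025) and Kitamura et al. (2026) prove NP-hardness and show that gradient domination fails. Available approximation errors are governed by the heterogeneity of the models (Jin et al., 2022) or by their distance from rectangularity (Li, Kuhn and Sutter, 2023). Like the error terms in WLZ's episodic analysis, these are in general of first order in the spread $\sigma$ of the models. The risk premium is itself of order $\sigma$, so such bounds cannot certify that risk is being optimized at all.

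We show that the true computational threshold is of order $\sigma^2$. Up to an error of this order, the Bayesian risk equals a worst case over a convex set of radius $\sigma$. A quadratic penalty of the same order makes the worst-case parameter unique. The penalized objective is then smooth and inherits gradient domination from a single environment.

Several ingredients come from earlier work. The closest is Lobo et al. (2020), who introduce the set of reweighted mean kernels for linear costs. They then enlarge it to a rectangular set, which can change the objective at first order. Li (2025) and Kitamura et al. (2026) observe that a unique worst-case kernel restores gradient domination. Sinha, Namkoong and Duchi (2018) use a quadratic penalty to make an adversary concave. Ostrovskii, Barazandeh and Razaviyayn (2021) exploit a small maximization domain to find stationary points. To our knowledge, neither a global guarantee of order $\sigma^2$ nor matching hardness has been established before.

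Our contributions are the following. (1) We prove a global rate at a fixed posterior, without assuming that the risk objective is differentiable or that its maximizing density is known (Theorem 3). (2) For tabular policies and any initial distribution, we extend this guarantee to a comparison with all history-dependent policies (Corollary 1). (3) Under WLZ's own assumptions, we halve the exponent in their sample complexity (Theorem 4). (4) We prove matching computational and statistical lower bounds (Theorems 5 and 6).

| Result | Guarantee | Posterior draws | Single-MDP gradients |
|---|---|---|---|
| WLZ | $\epsilon$-stationary | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$ |
| Theorem 4(a), same assumptions | $\epsilon$-stationary | $\widetilde{\mathcal O}(d\epsilon^{-2})$ | $\widetilde{\mathcal O}(d\epsilon^{-4})$ |
| Theorem 3, gradient-dominated class | global gap $\epsilon+\mathcal O(\sigma^2)$ | $\mathcal O(1+\sigma^2\epsilon^{-2})$ | $\widetilde{\mathcal O}(\epsilon^{-1})$ |

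Here $d$ is the number of policy parameters.

## 2 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $\gamma\in(0,1)$ a discount factor, and $\tau$ an initial distribution. The kernel $P_\theta$ depends on a parameter $\theta\in\Theta\subset\mathbb R^p$, whose posterior after $N$ observations is $\mu_N$. A policy $\pi$ has occupancy measure
$$\lambda^{\pi,\theta}_{sa}=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\pi,\tau,P_\theta),\qquad \lambda^{\pi,\theta}_s=\sum_a\lambda^{\pi,\theta}_{sa}.$$
The loss $F(\lambda,P)$ is convex in $\lambda$. Stationary policies $\pi_\alpha$ are indexed by a compact convex set $W\subset\mathbb R^d$ of diameter $D_W$. Put $C(\alpha,\theta)=F(\lambda^{\pi_\alpha,\theta},P_\theta)$ and $C^*(\theta)=\min_{\alpha\in W}C(\alpha,\theta)$. The problem is
$$G^*=\min_{\alpha\in W}G(\alpha),\qquad G(\alpha)=\rho_{\theta\sim\mu_N}\big(C(\alpha,\theta)\big).$$
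The coherent risk measure is given in dual form, $\rho(Z)=\sup_{\xi\in\mathcal U}\mathbb E[\xi Z]$. The envelope $\mathcal U$ is a nonempty convex set of probability densities with respect to $\mu_N$ (Shapiro et al., 2021).

Unmarked norms are Euclidean. We measure the spread of the posterior by
$$\sigma^2=\min_{c\in\mathbb R^p}\rho\big(\|\theta-c\|^2\big),$$
and write $\bar\theta$ for a minimizer. We measure stationarity of a function $f$ by
$$\mathsf S_f(\alpha)=\operatorname{dist}\big(0,\nabla f(\alpha)+\mathcal N_W(\alpha)\big),$$
where $\mathcal N_W$ is the normal cone. At interior points this is the gradient norm used by WLZ. The normal cone is needed because $\nabla G$ may vanish nowhere on $W$.

## 3 Policy Gradient Algorithms: Derivation and Estimation

### 3.1 Preliminaries

The global analysis uses two assumptions.

**Assumption 3.1.** The set $\Theta$ is compact and convex, with diameter $D_\Theta$. The function $C$ is continuously differentiable near $W\times\Theta$. There are positive constants such that, on $W\times\Theta$, both partial gradients have norm at most $B$ and
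$$\begin{aligned}\|\nabla_\alpha C(\alpha,\theta)-\nabla_\alpha C(\alpha',\theta')\|&\le L_\alpha\|\alpha-\alpha'\|+L_\times\|\theta-\theta'\|,\\ \|\nabla_\theta C(\alpha,\theta)-\nabla_\theta C(\alpha',\theta')\|&\le L_\times\|\alpha-\alpha'\|+L_\theta\|\theta-\theta'\|.\end{aligned}$$

This holds whenever $C$ is twice continuously differentiable on compact convex domains. That is also the sufficient condition WLZ give for their regularity assumption.

**Assumption 3.2.** There are $\kappa>0$ and $\varepsilon_0\ge0$ such that
$$C(\alpha,\theta)-C^*(\theta)\le\kappa\,\mathsf S_{C(\cdot,\theta)}(\alpha)+\varepsilon_0\qquad\text{for all }(\alpha,\theta)\in W\times\Theta.$$

This concerns one environment at a time and imposes no convexity on $G$. The constant $\varepsilon_0$ allows for restricted policy classes. The hidden-convexity argument of Zhang et al. (2020, 2021) shows that it vanishes in the standard cases.

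**Lemma 3.1.** *Under Assumption 3.1, Assumption 3.2 holds with $\varepsilon_0=0$ in either of the following cases.*

1. *For each $\theta$ there is a minimizer $\alpha^*$ of $C(\cdot,\theta)$ with this property. For every $\alpha\in W$ and all small $t>0$, some $\alpha^t\in W$ with $\|\alpha^t-\alpha\|\le\kappa t$ has occupancy measure $(1-t)\lambda^{\pi_\alpha,\theta}+t\lambda^{\pi_{\alpha^*},\theta}$.*
2. *The policies are tabular, meaning $W=\Delta(\mathcal A)^{\mathcal S}$ and $\pi_\alpha=\alpha$, and $\lambda_s^{\pi',\theta}\le\kappa_0\lambda_s^{\pi,\theta}$ for all $\pi,\pi',s,\theta$. In this case $\kappa=\kappa_0\sqrt{2|\mathcal S|}$.*

Case 1 follows from WLZ's overparameterization assumption if it is imposed at every $\theta$, rather than only at the true parameter. If $\tau$ has full support, case 2 holds with $\kappa_0=1/((1-\gamma)\min_s\tau(s))$. The proof is in Appendix A.1.

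To work from samples, the risk measure must also make sense for an empirical distribution.

**Definition 3.1.** For $q\in(1,\infty]$, we call $\rho$ *law invariant of order $q$* if
$$\rho(Z)=\sup_{\phi\in\mathcal F}\int_0^1\phi(u)Q_Z(u)\,du.$$
Here $Q_Z$ is the quantile function, and $\mathcal F$ is a family of nondecreasing right-continuous probability densities on $[0,1)$ with $\|\phi\|_q\le B_q$. We call $\rho$ *spectral* if $\mathcal F$ has one element.

This is the representation of Kusuoka (2001), and it includes the mean-semideviation measures. CVaR at level $\beta$ is spectral with $B_\infty=1/(1-\beta)$. Every such $\rho$ is coherent, dominates the mean, and has an envelope with $\|\xi\|_q\le B_q$. For $q=\infty$ it follows that
$$\operatorname{tr}\operatorname{Cov}_{\mu_N}(\theta)\le\sigma^2\le B_\infty\operatorname{tr}\operatorname{Cov}_{\mu_N}(\theta).$$
For example, take CVaR and two probabilities with uniform priors and $N$ trials each. Then $\sigma^2\le1/(2(1-\beta)(N+3))$ for every data set.

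### 3.2 Derivation of the Surrogate Gradient

For $\xi\in\mathcal U$ put $\theta_\xi=\mathbb E[\xi\theta]$, and let
$$K=\operatorname{cl}\{\theta_\xi:\xi\in\mathcal U\}\subset\Theta .$$
This set is compact and convex, with support function $v\mapsto\rho(\langle v,\theta\rangle)$. Molchanov and Turin (2021) study the geometry of such sets.

Given a compact convex approximation $\widehat K\subset\Theta$ and a point $\hat\theta\in\widehat K$, define
$$\Phi(\alpha)=\max_{\theta\in\widehat K}\Big\{C(\alpha,\theta)-L_\theta\|\theta-\hat\theta\|^2\Big\},\qquad \Psi_\alpha(\theta)=\operatorname{Proj}_{\widehat K}\Big(\hat\theta+\frac{\nabla_\theta C(\alpha,\theta)}{2L_\theta}\Big).$$
Set $L=L_\alpha+L_\times^2/L_\theta$.

**Theorem 1 (Smooth surrogate).** *Suppose Assumption 3.1 holds.*

1. *The set $K$ lies in the ball of radius $\sigma$ about $\bar\theta$. Every $f$ with $L_\theta$-Lipschitz gradient on $\Theta$ satisfies $|\rho(f(\theta))-\max_Kf|\le L_\theta\sigma^2/2$.*
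2. *The map $\Psi_\alpha$ is a $\frac12$-contraction of $\widehat K$, and its fixed point $\theta(\alpha)$ is the unique maximizer defining $\Phi(\alpha)$. The gradient $\nabla\Phi(\alpha)=\nabla_\alpha C(\alpha,\theta(\alpha))$ is $L$-Lipschitz on $W$.*
3. *Under Assumption 3.2, $\Phi(\alpha)-\max_{\widehat K}C^*\le\kappa\,\mathsf S_\Phi(\alpha)+\varepsilon_0$.*

Thus $\nabla\Phi$ is an ordinary policy gradient in one MDP, even when $G$ is not differentiable. The proof is in Appendix A.2.

### 3.3 Construction of the Estimators

**Estimating $K$.** Let $\rho$ be law invariant, and draw $\theta_1,\dots,\theta_r$ independently from $\mu_N$. The *empirical choice* of $\widehat K$ is the set $K$ of the empirical distribution, with $\hat\theta$ the sample mean. The sample mean lies in $\widehat K$ because $\rho$ dominates the mean. For CVaR,
$$\widehat K=\Big\{\sum_iw_i\theta_i:\ \sum_iw_i=1,\ 0\le w_i\le\frac1{r(1-\beta)}\Big\}.$$
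Projection onto this set is a convex quadratic program that does not involve the MDP.

**Estimating $\nabla G$.** For exact stationarity we need an estimate of $\nabla G$ that stays accurate when its sample is reused. A *base estimator* is any rule that maps a block of draws and a point $\alpha$ to an estimate $Y(\alpha)$, such as the estimator of WLZ.

Given $T$, set $k=\max\{4,\lceil d\log_2(2+T\sqrt d)\rceil\}$. Form $k$ disjoint blocks of size $\lfloor r/k\rfloor$ from $r\ge2k$ draws, and let $Y_1,\dots,Y_k$ be their base estimators. Define $\hat g(\alpha)$ as follows.

1. Round each coordinate of $\alpha$ to the nearest multiple of $D_W/(T\sqrt d)$ and project onto $W$. Call the result $[\alpha]$.
2. Among $Y_1([\alpha]),\dots,Y_k([\alpha])$, return one that is the center of the smallest ball containing more than half of them.

The second step is the classical median selection (see Hsu and Sabato, 2016). Chen, Su and Xu (2017) combine a related median with a covering argument. The rounding step lets us avoid any continuity of $Y$ in $\alpha$, which fails for CVaR.

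### 3.4 Full Algorithms

**Algorithm 1 (Surrogate policy gradient).** Take $\widehat K$, $\hat\theta$ and $\alpha_0\in W$, and let $J=\max\{0,\lceil\log_2(L_\times D_\Theta T/(L\kappa))\rceil\}$. For $t=0,\dots,T-1$, obtain $\vartheta_t$ by applying $\Psi_{\alpha_t}$ to $\hat\theta$ a total of $J$ times, and set
$$\alpha_{t+1}=\operatorname{Proj}_W\Big(\alpha_t-\frac{\nabla_\alpha C(\alpha_t,\vartheta_t)}{2L}\Big).$$
Return $\alpha_T$.

**Algorithm 2 (Single-batch policy gradient).** Take $\alpha_0\in W$ and a Lipschitz constant $L_G$ of $\nabla G$. Draw one batch of size $r$, and iterate $\alpha_{t+1}=\operatorname{Proj}_W(\alpha_t-\hat g(\alpha_t)/(2L_G))$. Return $\alpha_{\rm out}$, chosen uniformly from $\alpha_1,\dots,\alpha_T$.

## 4 Convergence Analysis

We first bound the error in $\widehat K$. We then prove the global rate and return to stationarity.

### 4.1 Estimation Error

Let $\mathcal E$ denote the Hausdorff distance between $\widehat K$ and $K$.

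**Theorem 2 (Estimation error).** *Let $\rho$ be law invariant of order $q$, and use the empirical choice of $\widehat K$.*

1. *If $q=\infty$, then $\mathbb E\,\mathcal E\le20B_\infty\sigma/\sqrt r$.*
2. *If $q<\infty$, put $\nu=1-1/q$ and $b=\min\{\nu,1/2\}$. Suppose $\mu_N(\|\theta-\bar\theta\|\ge t)\le2e^{-t/\sigma_1}$ for all $t\ge0$. Then, for $r\ge2$ and an absolute constant $c$,*
$$\mathbb E\,\mathcal E\le\frac{cB_q\sigma_1\log r}{\nu}\Big(\frac{p\log r}{r}\Big)^{b}.$$

The first bound involves no dimension except through $\sigma$. The proof is in Appendix A.3.

### 4.2 Global Convergence at a Fixed Posterior

**Theorem 3 (Global convergence).** *Suppose Assumptions 3.1 and 3.2 hold. For every coherent $\rho$ and every choice of $\widehat K$ and $\hat\theta$, Algorithm 1 satisfies*
$$G(\alpha_T)-G^*\le\frac{BD_W+30L\kappa^2}{T}+(2B+8L_\theta D_\Theta)\,\mathcal E+9L_\theta\sigma^2+\varepsilon_0. \tag{1}$$
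*In particular, if $\rho$ is law invariant of order $\infty$ and $\varepsilon_0=0$, a single batch of $r$ draws gives*
$$\mathbb E\,G(\alpha_T)-G^*=\mathcal O\Big(\frac1T+\frac{\sigma}{\sqrt r}+\sigma^2\Big).$$

When $\sigma^2=\mathcal O(1/N)$, the rate is $\mathcal O(T^{-1}+(Nr)^{-1/2}+N^{-1})$. The run uses $\mathcal O(T\log T)$ gradients of $C$, whatever the value of $r$. The proof is in Appendix A.4.

Taking $\mathcal U$ to be all densities makes $\rho$ the worst case over the support of $\mu_N$. Then $K$ is the convex hull of that support and $\sigma$ is its circumradius. With $\widehat K=K$, (1) therefore also solves non-rectangular robust MDPs up to an error quadratic in the radius.

The constant $\kappa$ affects the speed in (1) but not the term $9L_\theta\sigma^2$. This lets us remove Assumption 3.2 for tabular policies. Put $H=1/(1-\gamma)$, and extend $C$ and $G$ to history-dependent policies through their occupancy measures.

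**Corollary 1 (Tabular policies).** *Let $\Theta$ be compact and convex, and let $\rho$ be law invariant of order $\infty$. Suppose that:*

- *$P_\theta$ is affine in $\theta$, with $\|P_\theta(\cdot|s,a)-P_{\theta'}(\cdot|s,a)\|_1\le\|\theta-\theta'\|$ for all $s,a$ and all $\theta,\theta'\in\mathbb R^p$;*
- *$(\lambda,\theta)\mapsto F(\lambda,P_\theta)$ is twice continuously differentiable near $\{\lambda\ge0:\|\lambda\|_1=H\}\times\Theta$, with first and second derivatives bounded there by $1$ for the norm $\|\lambda\|_1+\|\theta\|$.*

*For every $\tau$ and $\epsilon\in(0,1)$, Algorithm 1, run with a slightly perturbed initial distribution, returns a stationary policy $\hat\pi$ with*
$$\mathbb E\,G(\hat\pi)\le\inf_{\pi\ \text{history-dependent}}G(\pi)+27H^4\sigma^2+\epsilon.$$
*The required $T$ and $r$ are polynomial in $|\mathcal S|,|\mathcal A|,H,B_\infty,D_\Theta$ and $1/\epsilon$.*

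For CVaR, each step needs only gradients of $F$, linear solves and convex quadratic programs of polynomial size. The proof is in Appendix A.5.

### 4.3 Stationary Convergence from a Single Batch

**Assumption 4.1.** The function $G$ is differentiable, with $L_G$-Lipschitz gradient on $W$. For each fixed $\alpha\in W$, the base estimator built from $n\ge2$ draws satisfies $\mathbb E\|Y(\alpha)-\nabla G(\alpha)\|^2\le V/n$.

WLZ assume the first part. They also assume exact evaluation of the maximizing density $\xi^*_\alpha$, and their Theorem 3 gives the second part with $V$ equal to their variance bound $\sigma_\xi$. So Assumption 4.1 follows from the hypotheses of their main theorem. Two other base estimators are useful.

**Lemma 4.1.** *Suppose Assumption 3.1 holds, $G$ is differentiable, and $\rho$ is law invariant of order $\infty$. Write $g_i=\nabla_\alpha C(\alpha,\theta_i)$.*

1. *The estimator $Y=g_1+\frac1{n-1}\sum_{i=2}^n\xi^*_\alpha(\theta_i)(g_i-g_1)$ has $V=8B_\infty L_\times^2\sigma^2$.*
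2. *Let $\rho$ be spectral. Sort the draws by increasing $C(\alpha,\theta_i)$, breaking ties by independent uniform labels. The estimator $Y=\sum_i\big(\int_{(i-1)/n}^{i/n}\phi\big)g_{(i)}$ has $V=4B_\infty^2B^2$.*

The second estimator does not use $\xi^*_\alpha$. For CVaR, it therefore removes the need to know the posterior quantile of the loss.

**Theorem 4 (Stationary convergence).**

*(a) Under Assumption 4.1 alone, Algorithm 2 with $r$ draws in total satisfies*
$$\mathbb E\,\mathsf S_G(\alpha_{\rm out})\le\sqrt{\frac{10L_G(G(\alpha_0)-G^*)}{T}}+\frac{2L_GD_W}{T}+90\sqrt{\frac{kV}{r}}.$$

*(b) Suppose also that Assumptions 3.1 and 3.2 hold with $\varepsilon_0=0$, and that $\rho$ is law invariant of order $\infty$. Use the first estimator of Lemma 4.1. Start from the output of Algorithm 1, run for $T$ iterations on a separate batch of size $r$. Then*
$$\mathbb E\,\mathsf S_G(\alpha_{\rm out})=\mathcal O\Big(\frac1T+\frac{\sigma}{\sqrt T}+\sigma\sqrt{\frac kr}\Big).$$

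Part (a) reaches accuracy $\epsilon$ from $\mathcal O(d\epsilon^{-2}\log(d/\epsilon))$ draws, for any policy class. This is consistent with the $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds of Arjevani et al. (2023), which count gradient queries in a dimension that grows with $1/\epsilon$.

If $\sigma^2=\mathcal O(1/N)$ and the other constants are held fixed, part (b) gives $\widetilde{\mathcal O}(T^{-1}+(NT)^{-1/2}+(Nr)^{-1/2})$. The proofs are in Appendix A.6.

## 5 Lower Bounds

We now show that the last two terms of the global rate have the correct order.

**Theorem 5 (Hardness below $\sigma^2$).** *Fix any coherent $\rho$ and any $\mu_N$ on $\Theta=[-\frac12,\frac12]$ with $\bar\theta=0$ and $\sigma>0$. Consider MDPs with two actions, $\gamma=\frac12$ and a linear loss, which satisfy the two listed conditions of Corollary 1 and case 2 of Lemma 3.1 with $\kappa_0=3$.*

*On this class, it is NP-hard to find a stationary policy with $G(\pi)-G^*\le\sigma^2/150$. No randomized polynomial-time algorithm has expected gap at most $\sigma^2/300$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

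An affine change of variable puts any bounded scalar parameter in this form. So the obstruction is present for every coherent risk measure and every scalar posterior with $\sigma>0$, however concentrated. The proof is in Appendix A.7.

**Theorem 6 (Sampling lower bound).** *Fix a law-invariant $\rho$, a number $\sigma_0\in(0,\frac12]$ and $r\ge1$. There are an MDP with $d=p=1$ and two distributions of $\theta$, both with $\sigma\le\sigma_0$, for which the following holds. Any algorithm that sees the distribution only through $r$ draws satisfies, under one of the two,*
$$\mathbb E\,\mathsf S_G(\alpha_{\rm out})\ge\mathbb E\,G(\alpha_{\rm out})-G^*\ge\frac{\sigma_0}{17\sqrt r}.$$
*If $q<\infty$ and $\mathcal F$ contains every nondecreasing density with $\|\phi\|_q\le2$, the same holds with the bound $\frac{\sigma_0}4(2r)^{-(1-1/q)}$.*

Hence the exponent of $r$ obtained from Theorems 2 and 3 is optimal for every $q$. When $\rho$ is the mean, $\xi^*_\alpha\equiv1$ carries no information. So the exponent in Theorem 4(a) is optimal in WLZ's setting as well. The proof is in Appendix A.8.

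## 6 Conclusions

At a fixed posterior, Bayesian risk policy optimization can be solved globally to accuracy of order $\sigma^2$, and a higher order of accuracy is NP-hard. In fixed dimension, exact stationarity needs $\widetilde\Theta(\epsilon^{-2})$ posterior draws.

Some limitations remain. Outside the tabular case, the global result uses gradient domination in each environment, which WLZ's stationarity theorem does not need. Theorem 4(a) carries a factor $d$ and saves posterior draws, not gradient evaluations. We do not claim that the term $1/T$ is optimal, and we report no experiments.

## References

- Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.
- Altman, E. (1999). *Constrained Markov Decision Processes.* Chapman & Hall.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N. and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
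- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Chen, Y., Su, L. and Xu, J. (2017). Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. *Proc. ACM Meas. Anal. Comput. Syst.* 1.
- Håstad, J. (2001). Some optimal inapproximability results. *J. ACM* 48.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR* 17.
- Jin, H., Peng, Y., Yang, W., Wang, S. and Zhang, Z. (2022). Federated reinforcement learning with environment heterogeneity. arXiv:2204.02634.
- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D. and Szepesvári, C. (2026). Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.
- Kusuoka, S. (2001). On law invariant coherent risk measures. *Adv. Math. Econ.* 3.
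- Li, M., Kuhn, D. and Sutter, T. (2023). Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004.
- Li, Y. (2025). Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224.
- Lobo, E., Ghavamzadeh, M. and Petrik, M. (2020). Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Molchanov, I. and Turin, R. (2021). Convex bodies generated by sublinear expectations of random vectors. arXiv:2006.02186.
- Ostrovskii, D., Barazandeh, B. and Razaviyayn, M. (2021). Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950.
- Shapiro, A., Dentcheva, D. and Ruszczyński, A. (2021). *Lectures on Stochastic Programming.* SIAM.
- Sinha, A., Namkoong, H. and Duchi, J. (2018). Certifying some distributional robustness with principled adversarial training. *ICLR.*
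- Wang, X., Lin, Y. and Zhou, E. (2025). Bayesian risk-sensitive policy optimization for MDPs with general loss functions. arXiv:2509.15509.
- Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C. and Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS.*
- Zhang, J., Ni, C., Yu, Z., Szepesvári, C. and Wang, M. (2021). On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS.*

## Appendix A. Proof Details

We use one standard fact about a fixed MDP (Altman, 1999, Chapter 3). The occupancy measures of all history-dependent policies form a convex set. Each member $\lambda$ is generated by any stationary policy with $\pi(a|s)=\lambda_{sa}/\lambda_s$ wherever $\lambda_s>0$.

### A.1 Proof of Lemma 3.1

*Case 1.* Every $z\in\mathcal N_W(\alpha)$ satisfies $\langle z,\alpha-\alpha^t\rangle\ge0$. Convexity of $F$ and smoothness of $C$ give
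$$t\big(C(\alpha,\theta)-C^*(\theta)\big)\le C(\alpha,\theta)-C(\alpha^t,\theta)\le\kappa t\,\|\nabla_\alpha C(\alpha,\theta)+z\|+\tfrac12L_\alpha\kappa^2t^2 .$$
Divide by $t$, let $t\downarrow0$, and minimize over $z$.

*Case 2.* Let $\lambda$ and $\lambda^*$ be the occupancy measures of $\alpha$ and of a minimizer $\alpha^*$. Their mixture is generated by
$$\alpha^t(\cdot|s)=(1-w_s)\alpha(\cdot|s)+w_s\alpha^*(\cdot|s),\qquad w_s=\frac{t\lambda^*_s}{(1-t)\lambda_s+t\lambda^*_s},$$
with $0/0=0$. Since $\kappa_0\ge1$, the denominator is at least $\lambda_s^*/\kappa_0$. So $w_s\le t\kappa_0$ and $\|\alpha^t-\alpha\|\le t\kappa_0\sqrt{2|\mathcal S|}$, and case 1 applies. ∎

### A.2 Proof of Theorem 1

*Part 1.* For every $\xi\in\mathcal U$,
$$\mathbb E\big[\xi\|\theta-\theta_\xi\|^2\big]+\|\theta_\xi-\bar\theta\|^2=\mathbb E\big[\xi\|\theta-\bar\theta\|^2\big]\le\sigma^2 .$$
This gives the radius bound. Expand $f$ at $\theta_\xi$. The linear term has zero mean under $\xi$, so $|\mathbb E[\xi f(\theta)]-f(\theta_\xi)|\le L_\theta\sigma^2/2$. Now take suprema over $\xi$.

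*Part 2.* The function maximized in $\Phi(\alpha)$ is $L_\theta$-strongly concave in $\theta$, and its optimality condition is $\theta=\Psi_\alpha(\theta)$. Projections are nonexpansive, so
$$\|\Psi_\alpha(\theta)-\Psi_{\alpha'}(\theta')\|\le\tfrac12\|\theta-\theta'\|+\frac{L_\times}{2L_\theta}\|\alpha-\alpha'\|.$$
This proves the contraction property and gives $\|\theta(\alpha)-\theta(\alpha')\|\le(L_\times/L_\theta)\|\alpha-\alpha'\|$. Since the maximizer is unique, Danskin's theorem gives the formula for $\nabla\Phi$. Assumption 3.1 then gives its Lipschitz constant.

*Part 3.* We have $\Phi(\alpha)\le C(\alpha,\theta(\alpha))$, and part 2 gives $\mathsf S_\Phi(\alpha)=\mathsf S_{C(\cdot,\theta(\alpha))}(\alpha)$. Apply Assumption 3.2 at $\theta(\alpha)\in\widehat K$. ∎

### A.3 Proof of Theorem 2

Put $X=\theta-\bar\theta$, and let hats denote empirical quantities. The Hausdorff distance is the uniform distance between support functions on the unit ball, so
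$$\mathcal E=\sup_{\|v\|\le1}\big|\hat\rho(\langle v,X\rangle)-\rho(\langle v,X\rangle)\big|.$$

*Part 1.* Each $\phi\in\mathcal F$ has the form $\phi(u)=\eta([0,u])$ for a measure $\eta$ of mass at most $B_\infty$. Fubini's theorem and the variational formula for CVaR give, for bounded $Z$,
$$\int_0^1\phi\,Q_Z=\int\inf_{t\in\mathbb R}\big\{(1-\beta)t+\mathbb E(Z-t)_+\big\}\,\eta(d\beta).$$
Let $f_{v,t}(x)=(\langle v,x\rangle-t)_+-(-t)_+$. Then $\mathcal E\le B_\infty\sup_{v,t}|(\widehat{\mathbb E}-\mathbb E)f_{v,t}|$. This class contains the zero function. Symmetrizing each sign separately, with independent random signs $\omega_i$, gives
$$\mathbb E\,\mathcal E\le\frac{4B_\infty}{r}\,\mathbb E\sup_{\|v\|\le1,\,t\in\mathbb R}\sum_i\omega_if_{v,t}(X_i). \tag{2}$$

Condition on the sample and order it so that $R_i=\|X_i\|$ is nondecreasing. Put $\Sigma=(\sum_iR_i^2)^{1/2}$ and
$$M=\sup_{t\ge0}\Big|\sum_i\omega_i\min\{t,R_i\}\Big|.$$
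The ratios $\min\{t,R_i\}/R_i$, read as $1$ when $R_i=0$, are nonincreasing in $i$ and lie in $[0,1]$. Abel summation gives $M\le\max_j|\sum_{i\le j}\omega_iR_i|$. Doob's inequality then gives $\mathbb E_\omega M\le2\Sigma$.

Let $t_i$ be $t$ clipped to $[-R_i,R_i]$. Since $|\langle v,X_i\rangle|\le R_i$, we have
$$f_{v,t}(X_i)=(\langle v,X_i\rangle-t_i)_+-(-t_i)_+ .$$
The second terms contribute at most $M$ to the supremum in (2). For the first terms, the Rademacher contraction inequality removes the positive part and leaves at most $\mathbb E_\omega\|\sum_i\omega_iX_i\|+\mathbb E_\omega M$. The total is at most $5\Sigma$.

Finally, $\mathbb E\|X\|^2\le\rho(\|X\|^2)=\sigma^2$, so $\mathbb E\Sigma\le\sigma\sqrt r$. Substituting in (2) proves part 1.

*Part 2.* With $0/0=0$, define
$$\Gamma=\sup_{D\text{ half-space}}\frac{|\mu_N(D)-\hat\mu(D)|}{\sqrt{\max\{\mu_N(D),\hat\mu(D)\}}}.$$
The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give $\mathbb P(\Gamma>u)\le8(2r+1)^{p+1}e^{-ru^2/4}$. Hence $\mathbb E\Gamma^2=\mathcal O(p\log r/r)$.

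For $\phi\in\mathcal F$, let $h(y)=\int_{1-y}^1\phi$. This function is concave and nondecreasing, with $h(0)=0$, $h(1)=1$ and $y\le h(y)\le B_qy^\nu$. For $Z=\langle v,X\rangle$,
$$\int_0^1\phi\,(Q_Z-\widehat Q_Z)=\int_{\mathbb R}\big[h(\mu_N(Z>t))-h(\hat\mu(Z>t))\big]\,dt .$$
Let $y\ge y'$ be the two probabilities in the integrand, and assume $y>0$. By concavity, and since $2b\le1$ and $b\le\nu$,
$$h(y)-h(y')\le h(y)\Big(1-\frac{y'}y\Big)\le B_qy^\nu\min\Big\{1,\frac{\Gamma}{\sqrt y}\Big\}\le B_q\Gamma^{2b}.$$

The integrand is also bounded in absolute value by
$$B_q\big[\mu_N(\|X\|\ge|t|)^\nu+\hat\mu(\|X\|\ge|t|)^\nu\big].$$
For $t>0$ this follows from $h(y)\le B_qy^\nu$. For $t<0$ it follows from $1-h(y)\le1-y$ and $B_q\ge1$.

Both bounds are uniform in $v$ and $\phi$. Use the first for $|t|\le R$ and the second elsewhere. Jensen's inequality gives
$$\mathbb E\,\mathcal E\le2RB_q(\mathbb E\Gamma^2)^b+\frac{8B_q\sigma_1}{\nu}e^{-\nu R/\sigma_1}.$$
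Take $R=(\sigma_1/\nu)\log r$. ∎

### A.4 Proof of Theorem 3

We first record a standard estimate for an inexact gradient step.

**Lemma A.1.** *Let $f$ have $\ell$-Lipschitz gradient on $W$. If $\|g-\nabla f(\alpha)\|\le\delta$ and $\alpha^+=\operatorname{Proj}_W(\alpha-g/(2\ell))$, then*
$$\mathsf S_f(\alpha^+)^2\le10\ell\big(f(\alpha)-f(\alpha^+)\big)+15\delta^2 .$$

*Proof.* Put $u=\alpha^+-\alpha$. The projection gives $-g-2\ell u\in\mathcal N_W(\alpha^+)$, and hence $\langle g,u\rangle\le-2\ell\|u\|^2$. Therefore
$$f(\alpha^+)-f(\alpha)\le-\tfrac32\ell\|u\|^2+\delta\|u\|\le-\ell\|u\|^2+\frac{\delta^2}{2\ell}.$$
The same normal vector gives $\mathsf S_f(\alpha^+)^2\le(3\ell\|u\|+\delta)^2\le10(\ell^2\|u\|^2+\delta^2)$. Combine the two bounds. ∎

**Convergence for the surrogate.** By Theorem 1, each direction used in Algorithm 1 is within $\delta=L_\times2^{-J}D_\Theta\le L\kappa/T$ of $\nabla\Phi(\alpha_t)$. Put
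$$\Delta_t=\Phi(\alpha_t)-\max_{\widehat K}C^*-\varepsilon_0,\qquad A=10L\kappa^2,\qquad M=BD_W+3A.$$
For $t<T$ we have $15\kappa^2\delta^2\le A^2/(t+2)^2$, because $t+2\le2T$. Part 3 of Theorem 1 and Lemma A.1 give
$$(\Delta_{t+1})_+^2\le A(\Delta_t-\Delta_{t+1})+\frac{A^2}{(t+2)^2}. \tag{3}$$

We claim that $\Delta_t\le M/(t+1)$ for $t\le T$. At $t=0$,
$$\Delta_0\le C(\alpha_0,\theta(\alpha_0))-C^*(\theta(\alpha_0))\le BD_W.$$
If the claim held at $t$ and failed at $t+1$, then (3) would give $M^2<2AM+A^2$. This is impossible because $M\ge3A$.

**Return to $G$.** Since $\mathcal E\le D_\Theta$, the penalty in $\Phi$ is at most
$$L_\theta(\operatorname{diam}\widehat K)^2\le L_\theta(2\sigma+2\mathcal E)^2\le8L_\theta\sigma^2+8L_\theta D_\Theta\mathcal E.$$
Both $C(\alpha,\cdot)$ and $C^*$ are $B$-Lipschitz. Part 1 of Theorem 1 now gives
$$\begin{aligned}G(\alpha_T)&\le\max_{\widehat K}C(\alpha_T,\cdot)+B\mathcal E+\tfrac12L_\theta\sigma^2\\ &\le\Phi(\alpha_T)+(B+8L_\theta D_\Theta)\mathcal E+\tfrac{17}2L_\theta\sigma^2\\ &\le\max_KC^*+\frac MT+\varepsilon_0+(2B+8L_\theta D_\Theta)\mathcal E+\tfrac{17}2L_\theta\sigma^2 .\end{aligned}\tag{4}$$
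For every $\alpha\in W$, the same result gives
$$\max_KC^*\le\max_KC(\alpha,\cdot)\le G(\alpha)+\tfrac12L_\theta\sigma^2 . \tag{5}$$
Together, (4) and (5) prove (1). The bound in expectation follows from Theorem 2. ∎

### A.5 Proof of Corollary 1

**Smoothness constants.** Fix any history-dependent policy. The probability of a history up to time $t$ contains $t$ transition factors, each affine in $\theta$. Differentiating one factor in a unit direction replaces it by a signed kernel whose rows have $\ell_1$ norm at most $1$.

Summing over histories, the first and second $\theta$-derivatives of $\lambda^{\pi,\theta}$ have $\ell_1$ norms at most
$$\sum_tt\gamma^t=\gamma H^2\qquad\text{and}\qquad\sum_tt(t-1)\gamma^t\le2H^3.$$
By the chain rule, $\|\nabla_\theta^2C(\pi,\theta)\|\le(1+\gamma H^2)^2+2H^3\le3H^4$. We take $L_\theta=3H^4$.

For tabular policies, differentiating a policy factor produces rows of $\ell_1$ norm at most $\sqrt{|\mathcal A|}$. The same argument bounds $B$, $L_\alpha$ and $L_\times$ by polynomials in $H$ and $|\mathcal A|$. None of these bounds depends on the initial distribution.

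**Perturbation.** Put $\epsilon'=\epsilon/(8H)$, and run the algorithm with $\tau'=(1-\epsilon')\tau+\epsilon'\,\mathrm{Unif}(\mathcal S)$. Every occupancy measure moves by at most $2\epsilon'H$ in $\ell_1$. So the objective of every policy moves by at most $\epsilon/4$. For $\tau'$, case 2 of Lemma 3.1 holds with $\kappa_0=H|\mathcal S|/\epsilon'$.

**Comparison.** In the perturbed problem, (5) also holds for every history-dependent $\pi$. Indeed, $C^*(\theta)\le C(\pi,\theta)$ by the fact stated at the start of the appendix, and $C(\pi,\cdot)$ has $L_\theta$-Lipschitz gradient.

By Theorem 2 and $\sigma\le D_\Theta$, polynomially large $T$ and $r$ make the expected sum of the $1/T$ and $\mathcal E$ terms in (4) at most $\epsilon/2$. Returning to $\tau$ costs at most another $\epsilon/2$. ∎

### A.6 Proofs of Lemma 4.1 and Theorem 4

*Lemma 4.1, part 1.* The function $\mathbb E[\xi^*_\alpha C(\cdot,\theta)]$ lies below $G$ and touches it at $\alpha$. So the two have the same gradient there, and $Y$ is unbiased given $\theta_1$. Its conditional mean squared error is at most
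$$\frac{B_\infty L_\times^2}{n-1}\,\mathbb E_\theta\big[\xi^*_\alpha\|\theta-\theta_1\|^2\big]\le\frac{B_\infty L_\times^2}{n-1}\big(2\sigma^2+2\|\theta_1-\bar\theta\|^2\big).$$
Take expectations and use $n-1\ge n/2$.

*Lemma 4.1, part 2.* Let $Z_i=C(\alpha,\theta_i)$ have distribution function $F_Z$, and let $\zeta_i$ be the tie-breaking label. Define
$$U_i=(1-\zeta_i)F_Z(Z_i-)+\zeta_iF_Z(Z_i).$$
The $U_i$ are independent and uniform. Almost surely $Z_i=Q_Z(U_i)$, and the prescribed order is the order of the $U_i$.

By the rearrangement inequality, $\mathbb E[\phi(U_1)C(\cdot,\theta_1)]$ lies below $G$ and touches it at $\alpha$. So $\widetilde Y=\frac1n\sum_i\phi(U_i)g_i$ is unbiased, with mean squared error at most $B_\infty^2B^2/n$.

Write $\phi(u)=\eta([0,u])$, and let $F_n$ be the empirical distribution function of the $U_i$. Then
$$\|Y-\widetilde Y\|\le B\int_0^1\big|\phi(u)-\phi(U_{(\lceil nu\rceil)})\big|\,du\le B\int|\beta-F_n(\beta-)|\,\eta(d\beta).$$
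The inequality $\mathbb P(\sup_\beta|F_n(\beta)-\beta|>u)\le2e^{-2nu^2}$ (Massart, 1990) gives $\mathbb E\|Y-\widetilde Y\|^2\le B_\infty^2B^2/n$. Combining the two errors proves the claim. ∎

*Theorem 4(a).* The rounded point $[\alpha]$ takes at most $(2+T\sqrt d)^d\le2^k$ values, and $\|[\alpha]-\alpha\|\le D_W/(2T)$. At each of these values, every block has mean squared error at most $w^2:=2kV/r$.

Suppose more than half the block estimates lie within $R$ of the true gradient. The selected ball then has radius at most $2R$ and contains one of those estimates. So the selected estimate has error at most $3R$.

Take $R=4yw$ with $y\ge1$. Each block misses by more than $R$ with probability at most $(4y)^{-2}$. By independence, at least half of them miss with probability at most $2^k(4y)^{-k}$.

Let $Z$ be the largest error of the selected estimate over all rounded points. A union bound gives $\mathbb P(Z>12yw)\le y^{-k}$. Since $k\ge4$, we get $\mathbb EZ\le16w$.

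Every iteration has gradient error at most $\delta=Z+L_GD_W/(2T)$, however the iterates depend on the sample. Summing Lemma A.1 gives
$$\frac1T\sum_{t=1}^T\mathsf S_G(\alpha_t)\le\sqrt{\frac{10L_G(G(\alpha_0)-G^*)}{T}}+\sqrt{15}\,\delta .$$
Taking expectations proves (a).

*Theorem 4(b).* Theorem 3 gives $\mathbb E\,G(\alpha_0)-G^*=\mathcal O(T^{-1}+\sigma r^{-1/2}+\sigma^2)$, and Lemma 4.1 gives $V=\mathcal O(\sigma^2)$. Apply (a) conditionally on $\alpha_0$. Then use Jensen's inequality and $2\sqrt{\sigma/(T\sqrt r)}\le T^{-1}+\sigma r^{-1/2}$. ∎

### A.7 Proof of Theorem 5

Håstad (2001) proved that approximating weighted MAX-CUT within any constant ratio above $16/17$ is NP-hard. We reduce from this problem, using the bilinear encoding of cuts of Alon and Naor (2006).

Take two disjoint copies of the input graph, and normalize their positive edge weights $w_e$ to total $1$. Let $m^*\ge\frac12$ be the maximum cut weight. A cut of the doubled graph restricts, on the better copy, to a cut with at least the same approximation ratio.

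**The MDP.** Orient the edges arbitrarily, and add an edge $e_0=(u_0,v_0)$ on two new vertices. The states are the edges, the vertices, and two absorbing states $\oplus$ and $\ominus$. The actions are $\pm1$. Set $\tau(e_0)=\frac12$, and $\tau(e)=w_e/2$ for the other edges.

- At an edge $(u,v)$, action $x$ leads to $u$ with probability $(1+x\theta)/2$, and otherwise to $v$.
- At a vertex, action $y$ leads to $\oplus$ with probability $(1+y\theta)/2$, and otherwise to $\ominus$.
- At $e_0$, $u_0$ and $v_0$, the chosen action is ignored and replaced by $1$, $1$ and $-1$ respectively.
- The cost per step is $1$ at $\oplus$, $-1$ at $\ominus$, and $0$ elsewhere.

The two conditions of Corollary 1 are immediate. All branching probabilities lie in $[\frac14,\frac34]$, and this bounds the ratio of any state's occupancies under two policies by $\kappa_0=3$.

A stationary policy is described by its mean actions $x_e,y_u\in[-1,1]$. Absorption occurs at time $2$, and $\sum_{t\ge2}\gamma^t=\frac12$. Hence $C(\pi,\theta)=\frac12(c_1\theta+c_2\theta^2)$, where
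$$c_1=\frac14\sum_{e=(u,v)}w_e(y_u+y_v),\qquad c_2=\frac12+\frac14\sum_{e=(u,v)}w_ex_e(y_u-y_v)\in[0,1].$$
The sums exclude $e_0$.

**The linear term cannot reduce the risk.** The function $\psi(c)=\rho(\theta^2-2c\theta)$ is convex. Since $\bar\theta=0$, it satisfies $\psi(0)=\sigma^2$ and $\psi(c)\ge\sigma^2-c^2$. For $t\in(0,1]$,
$$\psi(c)-\psi(0)\ge\frac{\psi(tc)-\psi(0)}{t}\ge-tc^2 .$$
Letting $t\downarrow0$ gives $\psi\ge\sigma^2$. By homogeneity, and by continuity when $c_2=0$, we obtain $G(\pi)\ge c_2\sigma^2/2$. Equality holds if $c_1=0$.

**Rounding.** Let $m(\pi)$ be the largest weight of a threshold cut $\{u:y_u>t\}$, which can be found in polynomial time. Averaging over $t\in[-1,1]$ gives $m(\pi)\ge\frac12\sum_ew_e|y_u-y_v|$. Therefore
$$G(\pi)\ge\frac{\sigma^2}{4}\big(1-m(\pi)\big).$$

Conversely, encode a maximum cut by signs $y$ on one copy and $-y$ on the other. Choose each $x_e$ so that $x_e(y_u-y_v)=-|y_u-y_v|$. Then $c_1=0$ and $c_2=(1-m^*)/2$, so $G^*=\sigma^2(1-m^*)/4$. Since $m^*\ge\frac12$,
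$$\frac{m(\pi)}{m^*}\ge1-\frac{8\,(G(\pi)-G^*)}{\sigma^2}.$$

A gap of $\sigma^2/150$ thus gives the ratio $71/75>16/17$. By Markov's inequality, an expected gap of $\sigma^2/300$ gives this ratio with probability at least $\frac12$, which repetition amplifies. ∎

### A.8 Proof of Theorem 6

Let $\theta=2\sigma_0I$, where $I$ is Bernoulli with mean $u$. Centering at $\sigma_0$ shows that $\sigma\le\sigma_0$. Write $h(u)=\rho(I)$, so that $h(0)=0$ and $h(1)=1$.

**A two-point test.** Suppose $h(u')>h(u)$, and that the two laws of $r$ draws are within total variation distance $\frac12$. Put
$$c=\sigma_0\big(h(u)+h(u')\big),\qquad \Delta=\sigma_0\big(h(u')-h(u)\big).$$

Take $\gamma=\frac12$, one initial state, and two absorbing states with costs $1$ and $0$. The initial state has zero cost. Its first action reaches the costly state with probability $\theta$, and its second does so with probability $c$.

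Let $\alpha\in[0,1]$ be the probability of the first action. Then $G(\alpha)=c-\Delta\alpha$ under $u$, and $G(\alpha)=c+\Delta\alpha$ under $u'$. The two expected gaps sum to
$$\Delta\big(1-\mathbb E_u\alpha_{\rm out}+\mathbb E_{u'}\alpha_{\rm out}\big)\ge\Delta/2 .$$
So one of them is at least $\Delta/4$. Also $\mathsf S_G\ge G-G^*$, because $G$ is affine on $[0,1]$.

**First bound.** Divide a right angle into $n=\lceil3.2\sqrt r\rceil$ equal angles $\varphi\le1/(2\sqrt r)$, and put $u_j=\sin^2(j\varphi)$. Some consecutive pair has $h(u_{j+1})-h(u_j)\ge1/n$.

The two Bernoulli laws have Hellinger affinity $\cos\varphi$. The total variation distance between their $r$-fold products is therefore at most
$$\sqrt{1-\cos^{2r}\varphi}\le\sqrt r\,\varphi\le\tfrac12.$$
The test gives the lower bound $\sigma_0/(4n)\ge\sigma_0/(17\sqrt r)$.

**Second bound.** Take $u=0$, $u'=1/(2r)$ and $\nu=1-1/q$. The total variation distance is at most $ru'=\frac12$. The density
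$$\phi=1-(u')^\nu+(u')^{\nu-1}\mathbf 1_{[1-u',1)}$$
has $\|\phi\|_q\le2$, and it shows that $h(u')\ge(u')^\nu$. The test gives $\frac{\sigma_0}{4}(2r)^{-\nu}$. ∎
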